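\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large A One-Pass Approximation for Ridesharing of Personal Vehicles\\[1mm]
with a Transitive Serve Relation}
\vskip 0.1in
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.}
In ridesharing of personal vehicles, any participant may drive, and one wants to deliver everybody with few vehicles. Suppose that all trips share a destination (or a source) and a time window, and that each driver follows a fixed path with a limited number of stops. For a transitive serve relation, Gu, Liang and Zhang showed that the minimum number of drivers can be approximated within $\frac{K+2}{2}$ in $O(M+l^2)$ time, where $K$ is the largest capacity, $M$ is the input size and $l$ is the number of trips. Their proof is a long case analysis of a three-phase algorithm. We obtain the same ratio and running time, under the same assumptions, from one sorting step, one greedy pass and one counting inequality. We also give short proofs of two companion results of theirs: the same ratio without transitivity, here in $O(M+l^3)$ time, and the NP-hardness of approximation within a constant factor when capacities are unbounded.

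\vspace{2mm}
\noindent
{\bf Keywords:} Ridesharing, greedy algorithms, approximation algorithms, inapproximability

\section{Introduction} \label{sec-intro}
Commuters who travel to the same place at the same hour can often leave most of their cars at home. The ridesharing problem asks who should drive. Its input is a road network and a set of trips, each belonging to a person with a vehicle. Some trips are made {\em drivers}, and every other trip becomes a {\em passenger} of a driver, subject to limits on seats, routes, stops and times. The usual objectives are the number of drivers and the total distance they travel.

Gu, Liang and Zhang~\cite{GLZ18,GLZ19,GLZ20} classified the complexity of these problems by five conditions:
\begin{itemize}
\item[(1)] The trips have a common destination, or they have a common source.
\item[(2)] No driver makes a detour.
\item[(3)] Every trip has just one preferred path.
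\item[(4)] Every driver accepts at least as many stops as it has passenger seats.
\item[(5)] The trips have a common time window.
\end{itemize}
Both objectives are NP-hard once any of Conditions (1-3) is dropped~\cite{GLZ18}. Both can be optimized in polynomial time if all five conditions hold and the relation ``can serve'' is transitive~\cite{GLZ19,GLZ20}. Dropping any of Conditions (2-5) rules out a constant approximation ratio unless P${}={}$NP~\cite{GLZ20}.

The main algorithmic theorem of~\cite{GLZ20} (Theorem 7.1 there) concerns instances that satisfy Conditions (1-3) and (5) and have a transitive serve relation. It gives a $\frac{K+2}{2}$-approximation for the number of drivers in $O(M+l^2)$ time, where $K$ is the largest capacity, $M$ is the input size and $l$ is the number of trips. The algorithm builds a tree of sources and has three phases, roughly for trips with no seats, trips with no stops, and the rest. Each phase is compared with an optimal solution by a case analysis of its own, and the three estimates are then combined.

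The other closely related work is on the maximum carpool matching problem (MCMP), where the number of passengers is maximized. Kutiel~\cite{K16} proved by a charging argument that local search finds at least half of the optimal number of passengers, and Kutiel and Rawitz~\cite{KR17} gave further local search algorithms, including StarImprove. Section 6 of~\cite{GLZ20} adapts StarImprove to stop limits and derives the ratio $\frac{K+2}{2}$ without transitivity. That argument is shorter, but the algorithm keeps revising its assignments. Its time bound is $O(M+K\cdot l^3)$, so it does not give the main theorem.

This paper contains the following proofs.
\begin{enumerate}
\item Under Conditions (1-3) and (5) and transitivity, we prove that a single greedy pass gives the ratio $\frac{K+2}{2}$ in $O(M+l^2)$ time (Theorem~\ref{thm-main}). This is the full guarantee of the main theorem of~\cite{GLZ20}. We replace the three-phase algorithm and do not reanalyze it.
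\item Under Conditions (1-3) and (5) alone, the same counting inequality shows that StarImprove gives this ratio in $O(M+l^3)$ time (Theorem~\ref{thm-local}).
\item We derive the inapproximability results of~\cite{GLZ20} from one gap lemma. If one of Conditions (2-5) is dropped and capacities are unbounded, both objectives are NP-hard to approximate within any constant, and indeed within $l^{1-\varepsilon}$ (Theorem~\ref{thm-hard}).
\end{enumerate}
The first item is our contribution, and its proof does not use the other two. Those streamline arguments of~\cite{GLZ20,KR17}.

\paragraph{Idea of the proof}
We sort the trips by how many trips they can serve, fewest first. In this order, each trip picks up as many as it can of the earlier trips that are still alone. Now consider a vehicle of an optimal solution. If two or more of its occupants are left alone at the end, the order forces all of these to come before the driver of that vehicle. That driver could have taken them all, so it took at least as many others. This is the inequality which local search reaches by repeated improvement, and the new point is that sorting yields it in one pass.

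The step from this inequality to the ratio is a form of Kutiel's charging argument~\cite{K16}, followed by the conversion from passengers to drivers in~\cite[Section 6]{GLZ20}. The attention to drivers who travel alone and the routine for filling one vehicle also come from~\cite{GLZ20}. Letting each vehicle in turn take a best remaining set is in the spirit of the locally greedy heuristic of Fisher, Nemhauser and Wolsey~\cite{FNW78}. All of these steps are proved below. The only result we quote without proof is the strong NP-completeness of 3-partition, for the third item.

Section~\ref{sec-prelim} fixes the model and Section~\ref{sec-greedy} proves the main theorem. Sections~\ref{sec-local} and~\ref{sec-hard} treat the second and third items, and Section~\ref{sec-conclusion} concludes.

\section{Preliminaries} \label{sec-prelim}
We use the model of~\cite{GLZ20}. An instance $(G,R)$ has an undirected graph $G$ with edge lengths and a set $R=\{1,\ldots,l\}$ of trips, whose parameters are listed in Table~\ref{table-para}. We write $M$ for the size of the instance, including the preferred paths, and $K=\max_{i\in R} n_i$.

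\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
{\bf Parameter} & {\bf Meaning} \\ \hline
$s_i$, $t_i$ & Source and destination, both vertices of $G$ \\
$n_i$ & Capacity, that is, number of passenger seats \\
${\cal P}_i$ & Preferred paths from $s_i$ to $t_i$ (written $P_i$ if there is only one) \\
$d_i$ & Bound on the detour from a preferred path \\
$\delta_i$ & Bound on the number of stops for passengers \\
$[\alpha_i,\beta_i]$ & Time window, from earliest departure to latest arrival \\ \hline
\end{tabular}
\caption{The data of trip $i$.}
\label{table-para}
\end{table}

A trip $i$ {\em can serve} a set $C$ with $i\in C\subseteq R$ if $|C|\le n_i+1$ and the vehicle of $i$ can deliver every trip of $C$ within that trip's time window, while keeping to the detour and stop bounds of $i$. Stops take no time, boarding at $s_i$ is not a stop, and every trip can serve itself. For $Q\subseteq R\setminus\{i\}$, we say that $i$ {\em can carry} $Q$ if it can serve $Q\cup\{i\}$. A {\em solution} $(S,\sigma)$ is a set $S\subseteq R$ of drivers and a partition of $R$ into sets $\sigma(i)$, $i\in S$, such that $i$ can serve $\sigma(i)$. A driver without passengers is {\em solo}. We let $(S^*,\sigma^*)$ be a solution with the fewest drivers.

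From here to the end of Section~\ref{sec-local}, Conditions (1-3) and (5) hold. We describe the case of a common destination. For a common source, exchange sources with destinations and pick-ups with drop-offs. (If drop-offs are not counted as stops, put $\delta_i=n_i$.) Let $A(i)$ be the set of trips whose source lies on $P_i$. Since $i$ drives along $P_i$ and all time windows agree, $i$ can carry $Q\subseteq R\setminus\{i\}$ exactly when
\begin{equation} \label{eq-carry}
Q\subseteq A(i),\qquad |Q|\le n_i,\qquad
\bigl|\{s_j \mid j\in Q\}\setminus\{s_i\}\bigr|\le\delta_i .
\end{equation}
In particular, a trip that can carry a set can carry each of its subsets.

Let $N(i)$ be the set of trips that $i$ can serve individually, that is, $i$ and every $j$ such that $i$ can carry $\{j\}$. By~\eqref{eq-carry},
\begin{equation} \label{eq-N}
N(i)=\begin{cases}
\{i\} & \text{if } n_i=0,\\
\{j\in R\mid s_j=s_i\} & \text{if } n_i\ge1 \text{ and } \delta_i=0,\\
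A(i) & \text{if } n_i\ge1 \text{ and } \delta_i\ge1.
\end{cases}
\end{equation}
The serve relation is {\em transitive} if $j\in N(i)$ implies $N(j)\subseteq N(i)$. We need this only for trips $i$ that are willing to stop:
\begin{equation} \tag{T} \label{eq-T}
\text{if } \delta_i\ge1 \text{ and } j\in N(i), \text{ then } N(j)\subseteq N(i).
\end{equation}
In~\cite{GLZ20}, transitivity is also used at the level of routes, where it means that $j\in A(i)$ implies $A(j)\subseteq A(i)$. This holds, for example, when the preferred paths form a tree. It too implies~\eqref{eq-T}: if $\delta_i\ge1$ and $j\in N(i)\setminus\{i\}$, then $N(j)\subseteq A(j)\subseteq A(i)=N(i)$. So~\eqref{eq-T} covers both forms of the assumption.

\section{A one-pass approximation algorithm} \label{sec-greedy}
In this section we assume~\eqref{eq-T}.

\subsection{The algorithm}
Algorithm 1 is shown in Figure~\ref{fig-alg}. It keeps a pool $U$ of the trips that have had their turn and are still alone.

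\begin{figure}[ht]
\small
{\bf Algorithm 1} One-pass greedy algorithm\\
{\bf Input:} An instance $(G,R)$ satisfying Conditions (1-3), (5) and~\eqref{eq-T}.\\
{\bf Output:} A solution $(S,\sigma)$.
\begin{algorithmic}[1]
\State Relabel the trips so that $|N(1)|\le|N(2)|\le\cdots\le|N(l)|$, and let $U=\emptyset$.
\For{$i=1,\ldots,l$}
  \State Let $Q_i$ be a largest subset of $U$ that $i$ can carry.
  \State {\bf if} $Q_i=\emptyset$ {\bf then} add $i$ to $U$;
  \State {\bf else} make $i$ a driver with $\sigma(i)=Q_i\cup\{i\}$, and remove $Q_i$ from $U$.
\EndFor
\State Make every trip left in $U$ a solo driver.
\end{algorithmic}
\caption{Choosing the drivers in one pass.}
\label{fig-alg}
\end{figure}

At its turn, a trip either becomes a driver for good or enters the pool. A trip in the pool is either picked up exactly once or ends as a solo driver. Hence the output is a solution.

\begin{lemma} \label{lem-time}
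All sets $A(i)$ and $N(i)$ can be computed in $O(M+l^2)$ time. After that, for any trip $i$ and any $U\subseteq R\setminus\{i\}$, a largest subset of $U$ that $i$ can carry can be found in $O(l)$ time.
\end{lemma}

\begin{proof}
Number the at most $l$ distinct sources. For each $i$, walk along $P_i$ and mark the sources met. Then read off $A(i)$, and $N(i)$ by~\eqref{eq-N}, in $O(l)$ time.

Given $U$, group the trips of $U\cap A(i)$ by source. Take the group at $s_i$ and the $\delta_i$ largest other groups (all of them if there are fewer). If this gives more than $n_i$ trips, keep any $n_i$ of them. By~\eqref{eq-carry}, $i$ can carry this set and no larger subset of $U$. The group sizes are at most $l$, so counting sort orders them in $O(l)$ time.
\end{proof}

\subsection{Analysis of the algorithm}
Trips are numbered as in line 1. We use just one property of this order.

\begin{lemma} \label{lem-order}
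If $j\in N(i)$ and $j\ge i$, then $N(i)\subseteq N(j)$.
\end{lemma}

\begin{proof}
Let $j\ne i$. Since $|N(i)|\le|N(j)|$, it is enough to show that one of the two sets contains the other. If $\delta_i\ge1$, this follows from~\eqref{eq-T}. If $\delta_i=0$, then $N(i)$ is the set of all trips with source $s_i=s_j$. By~\eqref{eq-N}, $N(j)$ either equals $\{j\}$ or contains that set.
\end{proof}

Given a solution, let $U$ be its set of solo drivers; for Algorithm 1 this is the final pool. Let $q_i$ be the number of passengers of $i$, with $q_i=0$ if $i$ is not a driver. The analysis rests on the inequality
\begin{equation} \label{eq-key}
|C\cap U|\le\max\{1,q_i\}\qquad\text{whenever a trip $i$ can serve a set $C$.}
\end{equation}

\begin{lemma} \label{lem-key}
The output of Algorithm 1 satisfies~\eqref{eq-key}.
\end{lemma}

\begin{proof}
Assume $|C\cap U|\ge2$. Let $j$ be the last trip of $C\cap U$ and let $k<j$ be another one. A solo driver is in the pool from its own turn to the end, so $k$ was in the pool at the turn of $j$.

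If $j\ge i$, then Lemma~\ref{lem-order} gives $k\in C\subseteq N(i)\subseteq N(j)$. Thus $Q_j\ne\emptyset$, which contradicts $j\in U$. Hence $j<i$, and all of $C\cap U$ was in the pool at the turn of $i$. Since $i$ can carry $C\cap U$, we get $q_i=|Q_i|\ge|C\cap U|$.
\end{proof}

\begin{lemma} \label{lem-count}
Every solution $(S,\sigma)$ satisfying~\eqref{eq-key} has $2|S|\le l+|S^*|\le(K+2)|S^*|$.
\end{lemma}

\begin{proof}
Let $e_i=\max\{0,q_i-1\}$ and $E=\sum_{i\in R}e_i$. A solo driver serves one trip and any other driver $i$ serves $2+e_i$ trips, so $l=2|S|-|U|+E$. The sets $\sigma^*(i)$ partition $R$, so~\eqref{eq-key} gives
\[
|U|=\sum_{i\in S^*}|\sigma^*(i)\cap U|\le\sum_{i\in S^*}(1+e_i)\le|S^*|+E.
\]
Therefore $2|S|=l+|U|-E\le l+|S^*|$. Finally, $l\le(K+1)|S^*|$ because no driver serves more than $K+1$ trips.
\end{proof}

\begin{theorem} \label{thm-main}
Let $(G,R)$ be an instance of size $M$ with $l$ trips and largest capacity $K$ that satisfies Conditions (1-3) and (5). Suppose that the serve relation is transitive, or just that~\eqref{eq-T} holds. Then Algorithm 1 finds a solution $(S,\sigma)$ with
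\[
|S^*|\le|S|\le\frac{K+2}{2}\,|S^*|
\]
in $O(M+l^2)$ time.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-key} and~\ref{lem-count} give the ratio. By Lemma~\ref{lem-time}, line 1 takes $O(M+l^2)$ time and each of the $l$ turns takes $O(l)$ time.
\end{proof}

\section{Approximation without transitivity} \label{sec-local}
Lemmas~\ref{lem-time} and~\ref{lem-count} do not use~\eqref{eq-T}. Without that assumption, inequality~\eqref{eq-key} can still be reached by the improvement step of StarImprove~\cite{KR17}, as adapted in~\cite{GLZ20}.

\begin{theorem} \label{thm-local}
For every instance satisfying Conditions (1-3) and (5), a solution with at most $\frac{K+2}{2}|S^*|$ drivers can be found in $O(M+l^3)$ time.
\end{theorem}

\begin{proof}
Start with every trip solo. In the current solution, let $m_i=q_i$ if $i$ is a driver and $m_i=1$ if $i$ is a passenger. While some trip $i$ can carry a set $Q\subseteq U\setminus\{i\}$ with $|Q|>m_i$, take the following step. If $i$ is a passenger, it leaves its driver; otherwise its passengers, if any, become solo. Then $i$ drives and carries $Q$.

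The result is again a solution, and it has $|Q|-m_i\ge1$ more passengers. So there are fewer than $l$ steps. By Lemma~\ref{lem-time}, each search for a step takes $O(l^2)$ time.

At termination, suppose that $i$ can serve $C$. If $i\in U$, then $m_i=0$ and so $C\cap U=\{i\}$. Otherwise $|C\cap U|\le m_i\le\max\{1,q_i\}$. Thus~\eqref{eq-key} holds, and Lemma~\ref{lem-count} applies.
\end{proof}

\section{Inapproximabilities for Conditions (2-5)} \label{sec-hard}
As in~\cite{GLZ20}, we reduce from 3-partition and scale up the seats and the passengers. We leave the scale factor free and treat the four conditions together.

An instance of 3-partition consists of positive integers $a_1,\ldots,a_{3r},B$ with $r\ge2$, $\sum_i a_i=rB$ and $B/4<a_i<B/2$. It is a ``Yes'' instance if the $a_i$ can be split into $r$ parts of sum $B$; such parts are necessarily triples. Deciding this is NP-complete even when the numbers are written in unary~\cite{GJ79}.

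Fix an integer $T\ge2$. The graph $G$ has vertices $u,v_1,\ldots,v_r,D$, and each edge has length and travel time 1. Every trip ends at $D$. There are $3r$ {\em large} trips with source $u$, where the $i$th has capacity $Ta_i$. At each $v_j$ there are $TB$ {\em small} trips of capacity 0. Unless stated otherwise, a trip has detour bound 0, stop bound equal to its capacity and time window $[0,2r]$, and it prefers its unique shortest path to $D$. The rest depends on which condition is dropped.
\begin{itemize}
\item {\em Condition (2).} $G$ is a star with center $u$, and large trips have detour bound 2. Visiting one $v_j$ uses up this bound.
\item {\em Condition (3).} $G$ is the union of the $r$ paths $u,v_j,D$, and large trips prefer all of them. Each of these paths meets just one $v_j$.
\item {\em Condition (4).} $G$ is the path $u,v_1,\ldots,v_r,D$, and large trips have stop bound 1.
\item {\em Condition (5).} $G$ is the same path, and the small trips at $v_j$ have time window $[r,2r+1-j]$. They must leave $v_j$ exactly at time $r$. A large trip can take them by leaving $u$ at time $r-j$, but it cannot be at two vertices at time $r$.
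\end{itemize}
In each case the other four conditions hold. Also, in each case a large trip can fill its seats at any one $v_j$ on a route of length at most $r+1$, and it cannot carry small trips from two different vertices. The next lemma uses no other feature of the four cases.

\begin{lemma} \label{lem-gap}
For a ``Yes'' instance, some solution has both objective values at most $h=3r(r+1)$. For a ``No'' instance, every solution has both objective values at least $T$.
\end{lemma}

\begin{proof}
Given a partition, send the large trips of the $j$th part to $v_j$. Their $TB$ seats hold all the small trips there. This uses $3r$ drivers, each traveling at most $r+1$.

Now take any solution for a ``No'' instance. Let $b_j$ be the sum of $a_i$ over the large trips $i$ that carry a small trip from $v_j$. No $a_i$ is counted twice, so if every $b_j$ were at least $B$, we would have a partition. Hence $b_j\le B-1$ for some $j$. At least $TB-Tb_j\ge T$ small trips at $v_j$ must then drive, and each travels at least 1.
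\end{proof}

\begin{theorem} \label{thm-hard}
Fix an integer $c\ge1$, a number $0<\varepsilon\le1$ and one of Conditions (2-5). On instances with unbounded capacities that satisfy the other four conditions, it is NP-hard to approximate the minimum number of drivers, or the minimum total travel distance, within a factor $c\cdot l^{1-\varepsilon}$. In particular ($\varepsilon=1$), it is NP-hard to do so within any constant factor.
\end{theorem}

\begin{proof}
Take $T=(2crBh)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $r$ and $B$. Since $B\ge3$, we have $l=3r+rBT\le2rBT$. Thus
\[
c\cdot l^{1-\varepsilon}\cdot h<2crBh\cdot T^{1-\varepsilon}\le T.
\]
By Lemma~\ref{lem-gap}, such an approximation has value less than $T$ exactly for the ``Yes'' instances.
\end{proof}

\section{Conclusion} \label{sec-conclusion}
Under Conditions (1-3) and (5) and transitivity, one sorted greedy pass approximates the number of drivers within $\frac{K+2}{2}$ in $O(M+l^2)$ time. The instances built above for Condition (4) satisfy these assumptions and have $K\le l$. So, unless P${}={}$NP, no algorithm whose running time is polynomial in the input size has ratio $O(K^{1-\varepsilon})$ on this class. It would be interesting to know whether inequality~\eqref{eq-key} can be reached in $O(M+l^2)$ time without transitivity.

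\end{document}
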